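\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\negl}{O(n^{-\infty})}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title[Beyond the Root-$n$ Rate for the $F_{\max}$-Test]{Beyond the Root-$n$ Rate for the $F_{\max}$-Test in One-Way ANOVA with Functional Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
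The $F_{\max}$-test of Zhang, Cheng, Tseng and Wu compares $k$ mean functions through the supremum of the pointwise $F$-statistics. We prove that, for $k\ge3$, the null distribution of this statistic converges to its limit at the rate $n^{-(k-1)/k}$, up to logarithmic factors. The level error of the nonparametric bootstrap test obeys the same bound. The rate is $n^{-2/3}$ for three groups, and it is always faster than the rate $n^{-1/2}$ given by the sharp central limit theorems for high-dimensional maxima. We assume that higher moments of linear functionals of the curves are controlled by their standard deviations. No Cram\'er condition and no nondegeneracy of the correlation function are needed, so the data may be skewed, rough or lattice-valued. The bounds hold uniformly over observation grids. Examples show that the error can be of order $n^{-1/2}$ if there are only two groups, or if the moment assumption is replaced by boundedness of the curves.
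\end{abstract}

\maketitle

\noindent{\it keywords} Esseen's theorem; Gaussian measure of polyhedra; level accuracy; nonparametric bootstrap; pointwise $F$-test.

\section{Introduction}

When the responses in an experiment are curves, a difference between treatments may be confined to a short stretch of time. Tests based on a supremum are designed to detect such differences. Their null distributions are unknown and must be approximated, so the accuracy of the approximation determines whether the nominal level can be trusted. This paper studies that accuracy for the one-way ANOVA problem.

Consider $k$ independent samples of random functions on $\calT=[0,1]$. The $i$-th sample $y_{i1},\ldots,y_{in_i}$ is i.i.d.\ with mean function $\mu_i$. All samples have the same covariance function $\gamma$, and $\gamma(t,t)>0$ for every $t$. The null hypothesis is
\begin{equation}\label{H0}
H_0:\ \mu_1(t)=\cdots=\mu_k(t),\qquad t\in\calT .
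\end{equation}
Write $n=\sum_i n_i$, and let $\bar y_{i\cdot}$ and $\bar y_{\cdot\cdot}$ be the group means and the grand mean. The pointwise $F$-statistic and its supremum are
\begin{equation}\label{Fmax}
F_n(t)=\frac{\sum_i n_i\{\bar y_{i\cdot}(t)-\bar y_{\cdot\cdot}(t)\}^2/(k-1)}
{\sum_{i,j}\{y_{ij}(t)-\bar y_{i\cdot}(t)\}^2/(n-k)},
\qquad F_{\max}=\sup_{t\in\calT}F_n(t),
\end{equation}
with $F_n(t)=\infty$ if the denominator vanishes. Zhang, Cheng, Tseng and Wu \cite{ZCTW} studied the test based on $F_{\max}$. Their main result, Proposition 2.1 there, states that under $H_0$ the statistic converges in distribution to
\begin{equation}\label{R0}
R_0=\sup_{t\in\calT}\frac1{k-1}\sum_{i=1}^{k-1}w_i^2(t).
\end{equation}
Here the $w_i$ are independent centered continuous Gaussian processes with covariance function $\gamma_w(s,t)=\gamma(s,t)/\{\gamma(s,s)\gamma(t,t)\}^{1/2}$. They deduce that a nonparametric bootstrap (NPB) test has the correct asymptotic level. No rate in $n$ is given.

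Rates for maxima of sums have since been studied in depth. Lin, Lopes and M\"uller \cite{LLM} obtained a level error close to $n^{-1/2}$ for a different max-type functional ANOVA test, under variance decay. For unrestricted covariance, and ignoring logarithms, the Gaussian approximation rate over rectangles was improved from $n^{-1/4}$ \cite{CCKK22} to $n^{-1/3}$ \cite{GZ}. It was then brought to $n^{-1/2}$ by Lopes and Masini \cite{LM} and by Chernozhukov, Chetverikov, Kato and Koike \cite{CCKK26}. After discretization, and apart from studentization, $F_{\max}^{1/2}$ is a maximum of sums, so $n^{-1/2}$ is the present benchmark for our problem. For rectangles this power of $n$ is sharp, even for symmetric data and well separated coordinates \cite{CCKK26,CCKKgap}. Faster rates have been obtained from Edgeworth expansions; see Koike \cite{Koike}, who assumes a Stein kernel, and Das \cite{Das} for self-normalized sums. A smooth expansion over rectangles with remainder $o(n^{-1/2})$ cannot hold for lattice data, however.

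For a single quadratic form more is known. Esseen \cite{Esseen} proved the rate $n^{-d/(d+1)}$ for standardized sums and centered balls in $\RR^d$, with no smoothness assumption on the summands. The rate $n^{-1}$ holds for $d\ge9$ by Bentkus and G\"otze \cite{BG}, and for $d\ge5$ by G\"otze and Zaitsev \cite{GoZa}. These theorems do not cover a supremum of quadratic forms, whose level sets need not be smooth or finite-dimensional.

This paper makes three contributions. First, we show that Esseen's exponent, with $d=k-1$, survives both the supremum over $\calT$ and the studentization. Thus for every $k\ge3$ the limit (\ref{R0}) is approached polynomially faster than $n^{-1/2}$. To our knowledge this is the first such rate for a supremum of chi-square or $F$-statistics that allows lattice data and unrestricted correlations. Second, we prove the same bound for the level error of the NPB test, without any correction or iteration of the bootstrap. Third, we show that both results are uniform over observation grids. Our moment assumption is stronger than that of \cite{ZCTW}, and we show by examples that some strengthening is unavoidable.

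Section \ref{sec:main} states the main results and their limits. Section \ref{sec:grid} treats discretely observed curves, and Section \ref{sec:end} lists some open questions. All proofs are in the Appendix.

\section{Main Results}\label{sec:main}

\subsection{Rate of Convergence under the Null Hypothesis}

Let $e_{ij}(t)=\{y_{ij}(t)-\mu_i(t)\}/\gamma(t,t)^{1/2}$ be the standardized subject-effect functions, and write $\|U\|_q=(\E|U|^q)^{1/q}$. Fix $\kappa\ge1$ and $0<\beta\le1$.

\medskip
\centerline{\bf Condition B}
\begin{enumerate}
\item $n_i\ge n/\kappa$ for every $i$.
\item For every $i$, every finite linear combination $U=\sum_l c_le_{i1}(t_l)$ satisfies $\|U\|_q\le\kappa q^{\kappa}\|U\|_2$ for all $q\ge2$.
\item The functions $e_{ij}$ are continuous, and $1-\gamma_w(s,t)\le\kappa|s-t|^{2\beta}$ for all $s,t\in\calT$.
\end{enumerate}
\medskip

Conditions B1 and B3 correspond to the balance and H\"older assumptions in Condition A of \cite{ZCTW}. Condition B2 replaces the fourth-moment assumptions there. It holds for Gaussian curves. By the Marcinkiewicz--Zygmund inequality it also holds for any expansion $\sum_r\xi_r\psi_r(t)$ whose standardized scores $\xi_r$ are independent and uniformly sub-exponential. Random signs and standardized Poisson variables are allowed as scores. The laws of the $e_{ij}$ may depend on $n$ and, unlike in \cite{ZCTW}, on the group.

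\begin{theorem}\label{thm:null}
Let $k\ge3$. Under Condition B and the null hypothesis (\ref{H0}),
\[
\sup_{x\in\RR}\big|P(F_{\max}\le x)-P(R_0\le x)\big|\le C\,n^{-(k-1)/k}(\log n)^{C},
\]
where $C$ depends only on $k$, $\kappa$ and $\beta$.
\end{theorem}

Two effects produce this rate. The terms of order $n^{-1/2}$ caused by skewness and studentization cancel, because the acceptance region is symmetric. The error caused by discreteness is reduced by the ANOVA structure. Indeed, $F_n(t)^{1/2}$ is a maximum over the unit sphere of contrasts between groups, and for $k\ge3$ this sphere has positive dimension. The maximizing contrast is spread over the sphere, and most contrasts of lattice variables are far from lattice-valued.

\subsection{Level Accuracy of the Nonparametric Bootstrap}

As in Section 2.2 of \cite{ZCTW}, draw $k$ samples of sizes $n_1,\ldots,n_k$ with replacement from the $n$ pooled residual functions $y_{ij}-\bar y_{i\cdot}$. Let $F^*_{\max}$ be the statistic (\ref{Fmax}) computed from them. Let $C^*_\alpha$ be its conditional $(1-\alpha)$-quantile given the data.

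\begin{theorem}\label{thm:level}
Let $k\ge3$ and $0<\alpha<1$. Under Condition B and the null hypothesis (\ref{H0}),
\[
\big|P(F_{\max}\ge C_\alpha^*)-\alpha\big|\le C\,n^{-(k-1)/k}(\log n)^{C},
\]
where $C$ depends only on $k$, $\kappa$, $\beta$ and $\alpha$.
\end{theorem}

The critical value depends on an estimated correlation function, whose error is in general of order $n^{-1/2}$. The proof identifies the linear part of the resulting fluctuation of $C_\alpha^*$ and shows that it has no first-order effect on the level.

\subsection{The Role of the Assumptions}

Let $D_n$ denote the supremum in Theorem \ref{thm:null}. In the next proposition $H_0$ holds, the groups have equal sizes, $n$ is large, and $c>0$ does not depend on $n$.

\begin{proposition}\label{prop:limits}
\begin{enumerate}
\item[(a)] For $k=2$ there is a model satisfying Condition B with $D_n\ge cn^{-1/2}$.
\item[(b)] For every $k\ge3$ there is a Gaussian model satisfying Condition B with $D_n\ge c/n$.
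\item[(c)] For every $k\ge3$ there is a sequence of models satisfying B1 and B3, with symmetric, uniformly bounded and uniformly Lipschitz $e_{ij}$, for which $D_n\ge cn^{-1/2}$.
\item[(d)] For every $k\ge2$ there is a model satisfying B1, B3 and Condition A of \cite{ZCTW} with $D_n\ge c$.
\end{enumerate}
\end{proposition}

By (a), three is the least number of groups for which the root-$n$ rate can be beaten under Condition B. By (b), our exponent is within $1/k$ of the best possible. Part (c) shows that B2 cannot be replaced by boundedness and smoothness; it adapts the rare-perturbation idea of \cite[Theorem 4]{CCKK26}. Part (d) shows that the convergence statement of \cite{ZCTW} itself needs some assumption beyond their Condition A.

\section{Effect of Discretization}\label{sec:grid}

Suppose that the curves are recorded only at fixed points $t_1,\ldots,t_M$. Define $F_{\max,M}$, $R_{0,M}$ and $C^*_{\alpha,M}$ by restricting each supremum to these points.

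\begin{proposition}\label{prop:grid}
Theorems \ref{thm:null} and \ref{thm:level} hold for $F_{\max,M}$, $R_{0,M}$ and $C^*_{\alpha,M}$, with constants that do not depend on $M$ or on the points. If $M\le n^{\kappa}$, Condition B3 may be omitted.
\end{proposition}

So the level accuracy does not deteriorate as the grid is refined, although neighboring coordinates become almost perfectly correlated. The last assertion applies to the maximum of polynomially many ANOVA $F$-statistics with an arbitrary, possibly singular, correlation matrix. It covers, for example, curves recorded with independent bounded measurement errors of a fixed law.

\section{Concluding Remarks}\label{sec:end}

With three or more groups, the $F_{\max}$-test is more accurate than the general theory of maxima predicts. We have not tracked the power of $\log n$, and we do not claim that the exponent $(k-1)/k$ is optimal for a given $k$. In view of \cite{GoZa}, one may ask whether a rate close to $n^{-1}$ holds for $k\ge6$. Our results concern the null hypothesis, since local alternatives destroy the symmetry used in the proof. They do not cover scores with polynomial tails.

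\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\section{Proofs of the Theoretical Results}

We first prove five lemmas. Lemmas \ref{lem:surface} and \ref{lem:deriv} bound derivatives of Gaussian probabilities of polyhedra. Lemma \ref{lem:interp} uses them to expand probabilities after a little Gaussian noise has been added. Lemmas \ref{lem:layer} and \ref{lem:main} remove the noise.

Two classical results are used. Pr\'ekopa's theorem \cite{Prekopa} says that marginals of log-concave functions are log-concave. Esseen's smoothing inequality \cite{Esseen} concerns a distribution function $F$ and a differentiable function $G$ of bounded variation with the same limits at $\pm\infty$. If $\widehat F$ and $\widehat G$ are their Fourier--Stieltjes transforms, then for every $\Omega>0$,
\begin{equation}\label{esseen}
\sup|F-G|\le C\int_0^\Omega|\widehat F(\omega)-\widehat G(\omega)|\frac{d\omega}{\omega}+\frac{C\sup|G'|}{\Omega}.
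\end{equation}
Throughout, $Z$ and $Z'$ are standard Gaussian vectors in the space at hand, independent of each other and of the data. Their law is $\Phi$ and their density is $\phi$.

\subsection{Gaussian Probabilities of Polyhedra}

Let $K=\{z\in\RR^r:\ip{a_l}{z}\le b_l\text{ for all }l\}$ have nonempty interior. We assume that $|a_l|=1$, that there is exactly one inequality for each facet $K_l$, and that there are at most $d$ facets, where $d\ge1$. The next two lemmas are relative versions of Nazarov's surface area bound \cite{Nazarov} and of the derivative bounds for cubes that go back to Bentkus \cite{Bentkus}. They need no condition on the angles between facets.

\begin{lemma}\label{lem:surface}
Let $\Lambda\ge\log\{ed/\Phi(K)\}$. There is a subspace $V$, spanned by at most $\Lambda$ of the $a_l$, such that
\[
\sum_l\dist(a_l,V)\int_{K_l}\phi\le C\Lambda^4\,\Phi(K),
\]
where $C$ is an absolute constant.
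\end{lemma}

\begin{proof}
Put $m=\E(Z\mid Z\in K)$ and $h_l=b_l-\ip{a_l}{m}>0$. Jensen's inequality gives $e^{|m|^2}\le\E(e^{\ip mZ}\mid Z\in K)\le e^{|m|^2/2}/\Phi(K)$, so $|m|^2\le2\Lambda$.

{\it Step 1: choice of $V$.} Suppose that $h_{l_i}\le\delta\eta_i$ for $i=1,\ldots,s$, where $\eta_i$ is the distance from $a_{l_i}$ to the span of its predecessors. The variables $U_i=(b_{l_i}-\ip{a_{l_i}}{Z})/\eta_i$ have joint density at most $1$, by Gram--Schmidt orthogonalization. Given $Z\in K$, they are nonnegative with means at most $\delta$. Markov's inequality and the volume of a simplex give
\[
\Phi(K)/2\le(2s\delta)^s/s!\le(2e\delta)^s.
\]
With $s=1$ and $\delta=h_l$, the first inequality shows that $h_l\ge\Phi(K)/4$. With $\delta=1/(2e^2)$ we get $s\le\Lambda$. A maximal sequence for this $\delta$ spans a space $V$ such that $\dist(a_l,V)\le2e^2h_l$ for all $l$. It remains to prove
\begin{equation}\label{hsum}
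\sum_lh_l\int_{K_l}\phi\le C\Lambda^4\Phi(K).
\end{equation}

{\it Step 2: projection on $K$.} Let $w(z)$ be $z$ minus its nearest point in $K$. The map $w$ is Lipschitz and piecewise affine, and $\nabla|w|^2=2w$. At almost every $z$ its derivative is the orthogonal projection $P_z$ on the span of the normals active at that nearest point, and $w(z)=P_zw(z)$. Let
\[
f(\lambda)=\E|w(\lambda Z)|^2,\qquad \bar s(\lambda)=\E\operatorname{rank}P_{\lambda Z}.
\]
Gaussian integration by parts, as in the degrees-of-freedom formula of \cite{MW}, gives
\[
f'(\lambda)/2=\E\ip{Z}{w(\lambda Z)}=\lambda\bar s(\lambda).
\]
For a set $S$ of normals, let $P_S$ project on their span. Since $\E\exp(|P_SZ|^2/4)\le2^{|S|/2}$, Jensen's inequality gives
\[
\E\max_S\{|P_SZ|^2-4|S|\log(2d)\}\le4\log\sum_Sd^{-|S|}\le4 .
\]
Hence $\E|P_{\lambda Z}Z|^2\le4\Lambda(\bar s+1)$. For $1\le\lambda\le2$, the Cauchy--Schwarz inequality now gives $\bar s^2\le4\Lambda(\bar s+1)f$. So $\bar s\le4\Lambda f+1$ and $f'\le16\Lambda f+4$. Gaussian concentration gives $f(1)\le C\Lambda$. By Gronwall's inequality, $f\le C\Lambda$ and $\bar s\le C\Lambda^2$ at $\lambda=1+1/\Lambda$.

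{\it Step 3: shrinking $K$.} Fix this $\lambda$. With probability at least $1/2$, the vector $w(\lambda Z)$ has length at most $C\Lambda^{1/2}$ and lies in the span of at most $C\Lambda^2$ normals. The set of such vectors has a net of mesh $\Phi(K)/(8\Lambda)$ with at most $\exp(C\Lambda^3)$ points. Thus, for some net point $w_0$, with probability at least $\exp(-C\Lambda^3)$,
\[
\ip{a_l}{\lambda Z-w_0-m}\le h_l\{1+1/(2\Lambda)\}\quad\text{for all }l.
\]
Put $K(t)=\{z:\ip{a_l}z\le b_l-th_l\text{ for all }l\}$, $t_0=1/(4\Lambda)$ and $x=m-(w_0+m)/\lambda$. After division by $\lambda$, the last display implies $Z+x\in K(t_0)$. We have $|x|^2\le C\Lambda$, and $P\{Z+x\in K(t_0)\}^2\le e^{|x|^2}\Phi(K(t_0))$ by Cauchy--Schwarz. Therefore $\Phi(K(t_0))\ge\exp(-C\Lambda^3)$.

By Pr\'ekopa's theorem, $\log\Phi(K(t))$ is concave. Its derivative at $0$ is $-\sum_lh_l\int_{K_l}\phi/\Phi(K)$, and by concavity this is at least $-C\Lambda^3/t_0$. This proves (\ref{hsum}).
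\end{proof}

For an $m$-linear form $T$, write $\ip{T}{\nabla^m}=\sum T_{i_1\cdots i_m}\partial_{i_1}\cdots\partial_{i_m}$. Let $\|T\|_\infty$ be the supremum of $|T(v_1,\ldots,v_m)|$ over unit vectors.

\begin{lemma}\label{lem:deriv}
Let $u(x)=P(x+Z\in K)$, $m\ge1$ and $\Lambda\ge\log(ed)$. Define $\|T\|_K$ like $\|T\|_\infty$, but using only unit vectors that are linear combinations of at most $2\Lambda+m$ normals of $K$. Then, for all $x$,
\[
|\ip T{\nabla^m}u(x)|\le C_m\big\{\Lambda^{4m}\|T\|_K\,u(x)+(d+r)^me^{-\Lambda/2}\|T\|_\infty\big\}.
\]
\end{lemma}

\begin{proof}
For a face $F$ of $K$, including $K$ itself, put $u_F(x)=\int_F\phi(z-x)\,dz\le1$. The integral is with respect to Lebesgue measure on the affine hull of $F$. Integrating over the whole hull shows that $\int_Fe^{\ip v{z-x}^2/4}\phi(z-x)\,dz\le\sqrt2$ for each unit vector $v$. For unit vectors $v_1,\ldots,v_j$, the ratio $|\partial_{v_1}\cdots\partial_{v_j}\phi(z)|/\phi(z)$ is at most $C_j(1+\max_i|\ip{v_i}z|)^j$. Integration of the resulting tail bound gives
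\begin{equation}\label{hermite}
|\partial_{v_1}\cdots\partial_{v_j}u_F(x)|\le C_ju_F(x)\{1-\log u_F(x)\}^{j/2}.
\end{equation}

Fix $x$, and keep $m$ fixed in the definition of $\|\cdot\|_K$. We show by induction on $i\le m$ that, if $T$ is $i$-linear, $F$ has codimension $c\le m-i$, and $j\le m-i$, then
\begin{equation}\label{faceind}
|\ip T{\nabla^i}\partial_{v_1}\cdots\partial_{v_j}u_F(x)|
\le C_m\big\{\Lambda^{4i+j}\|T\|_Ku_F(x)+(d+r)^ie^{-\Lambda/2}\|T\|_\infty\big\}.
\end{equation}
If $u_F(x)<e^{-\Lambda}$, expand $T$ in coordinates and apply (\ref{hermite}) to the $r^i$ terms. Suppose then that $u_F(x)\ge e^{-\Lambda}$. The case $i=0$ again follows from (\ref{hermite}).

For $i\ge1$, apply Lemma \ref{lem:surface}, with parameter $2\Lambda$, in the affine hull of $F$, taking the projection of $x$ as origin. Add the directions orthogonal to $F$ to the subspace obtained. This gives a space $V$, spanned by at most $2\Lambda+c$ normals of $K$, such that
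\[
\sum_{F'}|p_{F'}|\,u_{F'}(x)\le C\Lambda^4u_F(x).
\]
Here $F'$ ranges over the facets of $F$, and $p_{F'}$ is the projection on $V^\perp$ of the outer unit normal of $F'$ within $F$. Each $p_{F'}$ is a combination of at most $2\Lambda+c+1\le2\Lambda+m$ normals of $K$. With $V$ held fixed, the divergence theorem gives the identity of functions
\[
\nabla u_F=\sum_vv\,\partial_vu_F-\sum_{F'}p_{F'}u_{F'},
\]
where $v$ runs over an orthonormal basis of $V$. Insert this in one argument of $T$ and use the induction hypothesis. The first sum has at most $\min(r,2\Lambda+m)$ terms, with indices $(i-1,j+1)$. The second has at most $d$ terms, with indices $(i-1,j)$ and weights $|p_{F'}|\le1$. This proves (\ref{faceind}), and the lemma is the case $i=m$.
\end{proof}

\subsection{A Finite-Dimensional Setting}\label{sec:setting}

From now on $n$ is large, $L=\log n$ and $\epsilon_n=n^{-(k-1)/k}$. Until the last subsection we assume $k\ge3$ and B1. We write $a\lesssim b$ if $a\le CL^Cb$, and $a=\tO(b)$ if $|a|\lesssim b$. A quantity is {\it negligible}, written $\negl$, if it is $O(n^{-A})$ for every $A$. Constants in conclusions depend only on $k$ and the constants in the hypotheses.

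Call a random variable $U$ {\it tame} if $\|U\|_q\le(CqL)^C$ for all $q\ge2$. In a family of tame variables $C$ is understood to be common. Sums and products of boundedly many tame variables are tame. So is the maximum of $\exp(CL^C)$ of them. By the Marcinkiewicz--Zygmund inequality, so is $m^{-1/2}$ times a sum of $m$ independent centered ones. A tame variable is $\tO(1)$ outside an event of probability $e^{-L^2}$.

Let $\calH=\RR^r$, and let $a_t$, $t\in\calT_n$, be unit vectors in $\calH$. Assume that $r\le|\calT_n|\le n^C$ and that $a_t\ne\pm a_{t'}$ for $t\ne t'$. A vector of $\calH$ is {\it $p$-sparse} if it is a linear combination of at most $p$ vectors taken from the $a_t$ and the coordinate vectors. A vector of $\calH^k$ or $\calH^k\times\RR$ is $p$-sparse if each of its $\calH$-components is.

For a multilinear form $T$ on one of these spaces, let $\|T\|$ be the supremum of $|T|$ over $L^3$-sparse unit vectors. Vectors and matrices are regarded as forms. We have $\|T\otimes T'\|=\|T\|\,\|T'\|$, and $\|T\|\le\|T\|_\infty\le n^{Cm}\|T\|$ for $m$-linear $T$. By taking $1/2$-nets in the sparse subspaces, $\|T\|$ is at most $2^m$ times a maximum over a fixed set of $\exp(CL^4)$ sparse unit vectors.

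Let $X_{ij}\in\calH$, $i\le k$, $j\le n_i$, be independent, and identically distributed within each group. Let them have mean zero and a common covariance matrix $\Sigma$. Let $h$ be a real function such that $\E h(X_{ij})=\mu_h$ for all $i$, and put $\bar h=n^{-1}\sum_{i,j}h(X_{ij})$. We assume
\begin{equation}\label{setting}
\|X_{ij}\|\text{ and }h(X_{ij})\text{ are tame},\qquad\|\Sigma-I\|+|\mu_h|\lesssim n^{-1/2}.
\end{equation}
Allowing $\Sigma\ne I$ will cover the bootstrap, and $h$ will describe the random critical value. Put $W=(n_i^{-1/2}\sum_jX_{ij})_{i\le k}\in\calH^k$. By the facts above,
\begin{equation}\label{tame}
\|W\|,\qquad \sqrt n\,\bar h,\qquad\sqrt n\,\Big\|n^{-1}\sum_{i,j}X_{ij}X_{ij}^T-I\Big\|\qquad\text{are tame.}
\end{equation}

Let $\bb=(\sqrt{n_i/n})_{i\le k}$, and let $Q$ project $\RR^k$ on $\bb^\perp$. Let $\Theta=-\Theta$ be a $1/n$-net of the unit sphere of $\bb^\perp$ with at most $n^C$ points. For $l=(t,\theta)\in\calT_n\times\Theta$ and $z\in\calH^k$ define
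\begin{gather*}
c_l=(\theta_1a_t,\ldots,\theta_ka_t),\qquad z(t)=(\ip{a_t}{z_i})_{i\le k},\\
g(z)=\max_l\ip{c_l}z,\qquad\Psi(y)=P\{g(Z)\le y\}.
\end{gather*}
The $c_l$ are distinct unit vectors, so the maximizing index $l(z)$ is unique for almost every $z$. The function $g$ is a seminorm, and
\begin{equation}\label{net}
(1-n^{-2})|Qz(t)|\le\max_{\theta\in\Theta}\ip{c_{(t,\theta)}}z\le|Qz(t)|.
\end{equation}

Call $B\subset\calH^k$ {\it admissible} if, up to a null set, it is a disjoint union of at most $n^C$ polyhedra, each with at most $n^C$ facets and with $2$-sparse normals. Put
\[
U^B_s(x,\lambda)=P(x+\sqrt sZ\in\lambda B).
\]
For admissible $B$, $1/n\le s\le1$, $1/2\le\lambda\le2$ and an $m$-linear form $T$ on $\calH^k\times\RR$, we have
\begin{equation}\label{key}
|\ip T{\nabla^m}U^B_s(x,\lambda)|\lesssim\|T\|(1+\|x\|)^ms^{-m/2}\{U_s^B(x,\lambda)+\negl\}.
\end{equation}
For derivatives in $x$ this is Lemma \ref{lem:deriv} with $\Lambda=L^2$, rescaled and summed over the polyhedra. Homogeneity and the heat equation give
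\[
\lambda\,\partial_\lambda U_s^B=-\ip x{\nabla_x}U_s^B-s\Delta_xU_s^B .
\]
The Laplacian corresponds to a form of norm one. Repeated use of this identity therefore gives (\ref{key}) in general.

\subsection{An Expansion with Gaussian Noise}

The proof of the next lemma gradually replaces summands by Gaussian noise and iterates the resulting bound. Related interpolations appear in \cite{CCKK22,AL,CCKK26}. Here the error is proportional to the Gaussian measure of the set, so that it can be summed over a partition.

\begin{lemma}\label{lem:interp}
Fix $A,\epsilon>0$ and let $n^{-1/2+\epsilon}\le\sigma\le n^{-1/4}$. Let $B$ be admissible, and put $\pi=\Phi(B)+n^{-A}$.
\begin{enumerate}
\item[(i)] If $W'$ is $W$ with $O(\sqrt n)$ prescribed summands deleted, then $P(W'+\sigma Z\in B)\lesssim\pi$.
\item[(ii)] If $f$ satisfies the assumptions made on $h$, then
\begin{multline*}
P\{W+\sigma Z\in(1+\bar f)B\}\\
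=\Phi(B)+\big\{\mu_f\partial_\lambda+\tfrac12\ip{I_k\otimes(\Sigma-I)}{\nabla_x^2}+D_f\big\}U_1^B(0,1)+\tO(\sigma^2\pi).
\end{multline*}
The differential operator $D_f$ does not depend on $B$, and each of its terms has an odd number of derivatives in $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i) take $f=0$. Number the observations by $\nu=1,\ldots,n$, write $W=\sum_\nu\xi_\nu$, and put $\zeta_\nu=(\xi_\nu,f(X_\nu)/n)$. Then $\sqrt n\|\zeta_\nu\|$ is tame. If $\nu$ belongs to group $i$, let $\Delta_\nu$ be $1/n_i$ times the Laplacian in the $i$-th copy of $\calH$, so that $\sum_\nu\Delta_\nu=\Delta_x$. Let $\calS_\nu\psi=\E\psi(\cdot+\zeta_\nu)-\psi$. Fix a smooth function $\chi(\lambda)$ that is supported in $[1/2,2]$ and equals $1$ near $1$.

For $0\le\tau\le1$, put $s(\tau)=\sigma^2+(1-\sigma^2)\tau$, and let $\varepsilon_\nu$ be Bernoulli variables with mean $1-\tau$, independent of each other and of the data. For $D=\ip T{\nabla^m}$, call $m$ the order and $\|T\|$ the size of $D$. For a set $J$ that omits $O(\sqrt n)$ of the indices, define
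\[
[D]_{J,\tau}=\E\,\{D(\chi U^B_{s(\tau)})\}\Big((0,1)+\sum_{\nu\in J}\varepsilon_\nu\zeta_\nu\Big).
\]
For $\nu\in J$ we have $[D]_{J,\tau}=[D\{1+(1-\tau)\calS_\nu\}]_{J\setminus\nu,\tau}$. Together with the heat equation this gives
\begin{equation}\label{ode}
\begin{split}
-\partial_\tau[D]_{J,\tau}={}&\sum_{\nu\in J}\Big[D\Big(\calS_\nu-\tfrac12\Delta_\nu-\tfrac{1-\tau}2\Delta_\nu\calS_\nu\Big)\Big]_{J\setminus\nu,\tau}\\
&+\tfrac12\Big[D\Big(\sigma^2\Delta_x-\sum_{\nu\notin J}\Delta_\nu\Big)\Big]_{J,\tau}.
\end{split}
\end{equation}

Let $D$ have order $m$ and size at most one. Expand $\calS_\nu$ by Taylor's formula as $\sum_{1\le i<m_0}\ip{\E\zeta_\nu^{\otimes i}}{\nabla^i}/i!$ plus a remainder. By (\ref{key}) and tameness, the remainders contribute $\tO(n^{1-m_0/2}\sigma^{-m-m_0-2})$ to (\ref{ode}). This is below any prescribed power of $1/n$ when the constant $m_0$ is large.

By (\ref{setting}), the first Taylor term has size $\tO(n^{-3/2})$, and so has the second after $\Delta_\nu/2$ is subtracted. Every Taylor term of order $i$ has size $\tO(n^{-i/2})$. Hence, apart from the remainders, the right side of (\ref{ode}) is a sum of terms $[DD']_{J',\tau}$ in which
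\begin{equation}\label{sizes}
\text{the operators $D'$ of order $i\ge1$ have total size }\tO\big(n^{-\max(1,i-2)/2}\big).
\end{equation}

We claim that, for all fixed integers $p,m\ge0$ and all such $D$ and $J$,
\begin{equation}\label{iterate}
|[D]_{J,\tau}|\lesssim\Phi(B)+n^{-p\epsilon}s(\tau)^{-m/2}.
\end{equation}
For $p=0$ this follows from (\ref{key}). Assume it for some $p$ and every $m$, and integrate (\ref{ode}) from $\tau$ to $1$. At the endpoint, $[D]_{J,1}=DU_1^B(0,1)=\tO(\Phi(B))+\negl$ by (\ref{key}). For each $i\ge1$,
\[
n^{-\max(1,i-2)/2}\int_\tau^1s(\tau')^{-(m+i)/2}d\tau'\lesssim\frac{s(\tau)^{-m/2}}{\sigma\sqrt n}\le n^{-\epsilon}s(\tau)^{-m/2}.
\]
With (\ref{sizes}), this gives (\ref{iterate}) for $p+1$.

Taking $p$ large gives $|[D]_{J,\tau}|\lesssim\pi$ for each fixed order. The case $D=1$, $\tau=0$ is (i). Inserting this bound in (\ref{ode}) and using (\ref{sizes}), we also obtain
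\begin{equation}\label{first}
[D]_{J,\tau}=DU_1^B(0,1)+\tO(n^{-1/2}\pi).
\end{equation}

For (ii), take $D=1$ and let $J$ contain all indices. Then $[1]_{J,0}$ differs negligibly from the required probability, because $\chi(1+\bar f)=1$ outside a negligible event. Integrate (\ref{ode}) over $[0,1]$. The operators on its right side consist of $\mu_f\partial_\lambda$, of $\frac12\ip{I_k\otimes(\Sigma-I)}{\nabla_x^2}$, of
\[
D_f=\sum_\nu\Big\{n^{-1}\ip{\E f(X_\nu)\xi_\nu}{\nabla_x}\partial_\lambda+\tfrac16\ip{\E\xi_\nu^{\otimes3}}{\nabla_x^3}\Big\},
\]
and of further terms of total size $\tO(\sigma^2+1/n)$. The summands of the three named operators have total size $\tO(n^{-1/2})$. Applying (\ref{first}) to them proves (ii).
\end{proof}

\subsection{Removing the Noise}

We shall replace $g$, near a given point, by the linear form that is active there. For perturbations of size $\delta$, the error is controlled by
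\[
\calR_\delta(z)=\max_l\big\{\ip{c_l-c_{l(z)}}z+\delta|c_l-c_{l(z)}|\big\}\in[0,2\delta].
\]
The next lemma bounds its mean on a thin layer around a level set of $g$.

\begin{lemma}\label{lem:layer}
For $1/n\le\delta\le1$ and $0<y\lesssim1$,
\[
P\{|g(Z)-y|\le\delta\}\lesssim\delta,\qquad\E\{\calR_\delta(Z);|g(Z)-y|\le\delta\}\lesssim\delta^3 .
\]
\end{lemma}

\begin{proof}
Since $k\ge3$, (\ref{net}) at a single $t$ gives $\Psi(y)\le Cy^2$ for all $y>0$. This settles the case $y\le2\delta$, so let $y>2\delta$.

Let $B\subset\{|g-y|\le\delta\}$ be admissible. By (\ref{key}), $|\partial_\lambda\Phi(\lambda B)|\lesssim\Phi(\lambda B)+\negl$ for $1\le\lambda\le2$. Hence
\[
\Phi(B)\lesssim\int_1^2\Phi(\lambda B)\,d\lambda+\negl .
\]
If $z\in\lambda B$, then $g(z)\le3y$ and $|\lambda-g(z)/y|\le2\delta/y$. Taking the whole layer for $B$ gives $\Phi(B)\lesssim(\delta/y)\Psi(3y)+\negl\lesssim\delta$.

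Next take $B=\{\calR_\delta>u,\ |g-y|\le\delta\}$. This set is admissible: split it according to $l(z)$ and the first index whose term in $\calR_\delta$ exceeds $u$. Since $\calR_{2\delta}(\lambda z)\ge\lambda\calR_\delta(z)$ for $1\le\lambda\le2$, integration over $u\in[0,2\delta]$ gives
\begin{equation}\label{local}
\E\{\calR_\delta(Z);|g(Z)-y|\le\delta\}\lesssim\frac\delta y\,\E\{\calR_{2\delta}(Z);g(Z)\le3y\}+\negl .
\end{equation}

Put $g_0=g(Z)$ and $g_1=g(Z+2\delta Z')/(1+4\delta^2)^{1/2}$. The pair $(g_0,g_1)$ is exchangeable. Given $Z$, the variable
\[
g(Z+2\delta Z')-g_0-2\delta\ip{c_{l(Z)}}{Z'}
\]
is nonnegative. It is at least $\calR_{2\delta}(Z)$ whenever $\ip{c_l-c_{l(Z)}}{Z'}\ge|c_l-c_{l(Z)}|$ for the index $l$ attaining $\calR_{2\delta}(Z)$. That event has conditional probability at least $1/7$. Therefore
\[
\E(g_1-g_0\mid Z)\ge\calR_{2\delta}(Z)/16-2\delta^2g_0 .
\]
Also $|g_1-g_0|\le2\delta^2g_0+2\delta g(Z')$, and $\E g(Z')^2\lesssim1$.

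Choose a smooth $\psi$ with $0\le\psi'\le1$ and $|\psi''|\le2/y$, such that $\psi'=1$ on $[0,3y]$ and $\psi'=0$ on $[4y,\infty)$. Taylor's formula and exchangeability give
\[
0=\E\{\psi(g_1)-\psi(g_0)\}\ge\E\{\psi'(g_0)(g_1-g_0)\}-\frac2y\E\{(g_1-g_0)^2;g_0\le4y\}.
\]
As $y\lesssim1$, it follows that $\E\{\calR_{2\delta}(Z);g_0\le3y\}\lesssim\delta^2\Psi(4y)/y\lesssim\delta^2y$. Insert this in (\ref{local}).
\end{proof}

Let $S_n=\max_{t\in\calT_n}\{(k-1)F_n(t)\}^{1/2}$, where $F_n(t)$ is computed from the observations $\ip{a_t}{X_{ij}}$. The following expansion is the core of the paper. The parity cancellation in its proof is classical for symmetric confidence regions \cite{Hall}. The gain from averaging characteristic functions over directions is due to Esseen \cite{Esseen}; see also \cite{KS}.

\begin{lemma}\label{lem:main}
Let $0<y\lesssim1$. There is a linear functional $\calM_y$ on $r\times r$ matrices, with $|\calM_y(T)|\lesssim\|T\|$, such that under (\ref{setting})
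\begin{equation}\label{expansion}
P\{S_n\le y(1+\bar h)\}=\Psi(y)+\calM_y(\Sigma-I)+y\Psi'(y)\mu_h+\tO(\epsilon_n).
\end{equation}
The functional does not depend on $h$ or on the laws of the $X_{ij}$.
\end{lemma}

\begin{proof}
Let $N$ be the least even integer with $N\ge n^{1/k}$, and put
\[
\rho=(N/n)^{1/2},\qquad\sigma=\rho N^{-1/4},\qquad W_j=W+\sqrt j\,\sigma Z\quad(0\le j\le k).
\]
Then $\sigma^2\le\rho^2\le C\epsilon_n$ and $N^{-(k-1)/2}\le\rho$. Lemma \ref{lem:interp} applies to each noise level $\sqrt j\sigma$ with $j\ge1$.

{\it Step 1: studentization.} Put $f_t(x)=\frac12(\ip{a_t}x^2-1)+h(x)$, and $\eta_l=\bar f_t$ for $l=(t,\theta)$. We have $\{(k-1)F_n(t)\}^{1/2}=|QW(t)|/\hat s(t)$, where
\[
\hat s(t)^2=\frac1{n-k}\Big\{\sum_{i,j}\ip{a_t}{X_{ij}}^2-|W(t)|^2\Big\}.
\]
By (\ref{tame}), the following statements hold outside a negligible event. Uniformly in $t$, we have $(1+\bar h)\hat s(t)=1+\bar f_t+\tO(1/n)$. So, by (\ref{net}), the event $\calE_0=\{S_n\le y(1+\bar h)\}$ lies between the two events
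\begin{equation}\label{E0}
\Big\{\max_l\big(\ip{c_l}W-y\eta_l\big)\le y\pm CL^C/n\Big\}.
\end{equation}
Moreover,
\begin{equation}\label{eta}
|\eta_l|\lesssim n^{-1/2},\qquad|\eta_l-\eta_{l'}|\lesssim n^{-1/2}|c_l-c_{l'}|.
\end{equation}
For the last bound, use $T(a_t,a_t)-T(a_{t'},a_{t'})=T(a_t-a_{t'},a_t+a_{t'})$ for symmetric $T$, together with $\min_\pm|a_t\pm a_{t'}|\le|c_l-c_{l'}|$.

{\it Step 2: the events with noise.} For $1\le j\le k$ let $\calE_j=\{g(W_j)\le y(1+\eta_{l(W_j)})\}$. The sets $B_l=\{z:l(z)=l,\ g(z)\le y\}$ are admissible, and
\[
P(\calE_j)=\sum_lP\{W_j\in(1+\eta_l)B_l\}+\negl .
\]
Apply Lemma \ref{lem:interp}(ii) to each term, with $f=f_t$ and $A$ large. Since $B_{(t,-\theta)}=-B_{(t,\theta)}$, the terms containing $D_{f_t}$ cancel in pairs. Also $\mu_{f_t}=\frac12a_t^T(\Sigma-I)a_t+\mu_h$ and $\sum_lU_1^{B_l}(0,\lambda)=\Psi(\lambda y)$. Hence each $P(\calE_j)$ with $j\ge1$ has the expansion (\ref{expansion}), with
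\[
\calM_y(T)=\frac12\sum_{l=(t,\theta)}\big\{a_t^TTa_t\,\partial_\lambda+\ip{I_k\otimes T}{\nabla_x^2}\big\}U_1^{B_l}(0,1).
\]
The bound on $\calM_y$ follows from (\ref{key}). Since $\sum_{j=1}^k(-1)^{j+1}\binom kj=1$, the remainder in (\ref{expansion}) equals $\Gamma+\tO(\epsilon_n)$, where
\[
\Gamma=\sum_{j=0}^k(-1)^j\binom kjP(\calE_j).
\]

{\it Step 3: reduction to one linear form.} Reserve the first $N$ observations of each group, and let $V$ be their contribution to $W$. Put $Y=W-V+\sigma Z'$ and $l_*=l(Y)$. Let $\mathcal F$ be generated by $Z'$ and the unreserved observations. Then $Y$ is $\mathcal F$-measurable, and $(V,Z)$ is independent of $\mathcal F$.

The variables $\|W_j-Y\|/\rho$ are tame. By (\ref{E0}) and (\ref{eta}), we can choose $\delta=CL^C\rho$ so that two things hold outside a negligible event. First, if $|g(Y)-y|>\delta$, the indicators of $\calE_0,\ldots,\calE_k$ all agree. Second, for all $l$ and $j$,
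\[
\ip{c_l-c_{l_*}}{W_j}+y|\eta_l-\eta_{l_*}|\le\ip{c_l-c_{l_*}}Y+\delta|c_l-c_{l_*}|\le\calR_\delta(Y).
\]
Write $q_{jl}=\ip{c_l}{W_j}-y\eta_l$. The display gives $0\le\max_lq_{0l}-q_{0l_*}\le\calR_\delta(Y)$. For $l=l(W_j)$ its first term is nonnegative, so it also gives $|q_{jl}-q_{jl_*}|\le\calR_\delta(Y)$.

The reserved observations contribute $\tO(N/n)=\tO(\rho^2)$ to each $\eta_l$. Consequently, outside a negligible event, each $\calE_j$, $0\le j\le k$, lies between the two events
\begin{equation}\label{sandwich}
\Big\{\ip{c_{l_*}}{V+\sqrt j\sigma Z}\le y'\pm\big(\calR_\delta(Y)+CL^C\rho^2\big)\Big\},
\end{equation}
where $y'$ is $\mathcal F$-measurable and does not depend on $j$.

{\it Step 4: Fourier analysis in one dimension.} Fix $l=(t,\theta)$, and let $G_j$ be the distribution function of $\ip{c_l}{V+\sqrt j\sigma Z}$. Let $\varphi_{it}$ be the characteristic function of $\ip{a_t}{X_{i1}}$. Then
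\[
\widehat G_j(\omega)=\psi_l(\omega)e^{-j\sigma^2\omega^2/2},\qquad\psi_l(\omega)=\prod_{i=1}^k\varphi_{it}(\omega\theta_i/\sqrt{n_i})^N .
\]
By (\ref{setting}) and Taylor's formula, $|\varphi_{it}(u)|\le e^{-u^2/8}$ for $|u|\le u_0$, where $1\le1/u_0\lesssim1$. So $|\psi_l(\omega)|\le e^{-\rho^2\omega^2/8}$ for $|\omega|\le\omega_0=u_0\sqrt{n/\kappa}$. Since $\sigma\omega_0$ exceeds a positive power of $n$, Fourier inversion gives $G_j'\le C/\rho$ for $j\ge1$.

The function $\sum_j(-1)^j\binom kjG_j$ has transform $\psi_l(\omega)(1-e^{-\sigma^2\omega^2/2})^k$. Apply (\ref{esseen}) with $F=G_0$ and $\Omega=n$. Frequencies below $\omega_0$ contribute at most $C(\sigma/\rho)^{2k}=CN^{-k/2}\le C\rho$, and $1/(\rho n)\le\rho$. Thus
\[
\sup\Big|\sum_{j=0}^k(-1)^j\binom kjG_j\Big|\le C(\rho+I_l),\qquad I_l=\int_{\omega_0}^n|\psi_l(\omega)|\frac{d\omega}\omega\le L .
\]
In particular, the increment of any $G_j$, including $G_0$, over an interval of length $u$ is at most $C(u/\rho+\rho+I_l)$. Conditioning on $\mathcal F$ and using (\ref{sandwich}), we obtain
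\[
|\Gamma|\lesssim\E\big\{\rho+\calR_\delta(Y)/\rho+I_{l(Y)};\ |g(Y)-y|\le\delta\big\}+\negl .
\]
Apply Lemma \ref{lem:interp}(i), with $A$ large, to the intersections of the layer $\{|g-y|\le\delta\}$ with the sets $\{l(z)=l\}$ and $\{\calR_\delta>u\}$. This replaces $Y$ by $Z$, at the cost of a logarithmic factor and an additive $\tO(1/n)$. By Lemma \ref{lem:layer},
\begin{equation}\label{Gamma}
|\Gamma|\lesssim\rho^2+\sum_lp_lI_l,\qquad p_l=P\{l(Z)=l,\ |g(Z)-y|\le\delta\},\qquad\sum_lp_l\lesssim\rho .
\end{equation}

{\it Step 5: averaging over contrasts.} The argument so far holds, with the same constants, for the net $O\Theta$, where $O$ is any orthogonal map of $\RR^k$ that fixes $\bb$. The left side of (\ref{expansion}) does not involve the net. The law of $Z$ and the form $I_k\otimes T$ are invariant under $O\otimes I$, so $\Psi$ and $\calM_y$ do not depend on $O$. For the same reason the weight of $(t,O\theta)$ in (\ref{Gamma}) is $p_{(t,\theta)}$. We may therefore average the error bound over $O$ with respect to Haar measure. It remains to prove that, for each $t$,
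\begin{equation}\label{average}
\int I_{(t,\theta)}\,d\theta\lesssim N^{-(k-1)/2},
\end{equation}
where $d\theta$ is the uniform probability measure on the unit sphere of $\bb^\perp$.

Pass from $(\omega,\theta)$ to the vector $\omega\theta\in\bb^\perp$, and then to the coordinates $u_i=\omega\theta_i/\sqrt{n_i}$, $i<k$. By B1, the linear map $\omega\theta\mapsto\sqrt n\,u$ and its inverse have bounded norms. So the left side of (\ref{average}) is at most
\begin{equation}\label{cubes}
C\int_{u_0/C\le|u|\le Cn}|u|^{1-k}\prod_{i<k}|\varphi_{it}(u_i)|^N\,du .
\end{equation}
As $N$ is even, $|\varphi_{it}|^N$ is a characteristic function. The triangular kernel has a nonnegative Fourier transform. Hence $\int|\varphi_{it}(u)|^N(1-|u-z|/u_0)_+\,du$ is largest at $z=0$, where it is at most $CN^{-1/2}$. It follows that $|\varphi_{it}|^N$ has integral $\tO(N^{-1/2})$ over every unit interval. Summing over unit cubes bounds (\ref{cubes}) by
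\[
\tO(N^{-(k-1)/2})\sum_{z\in\mathbb Z^{k-1},\,|z|\le Cn}(1+|z|)^{1-k}=\tO(N^{-(k-1)/2}).
\]
This proves (\ref{average}). The average of the bound (\ref{Gamma}) is thus $\tO(\rho^2)=\tO(\epsilon_n)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:null}}

Under $H_0$, replacing $y_{ij}$ by $e_{ij}$ changes neither $F_n$ nor its bootstrap version. By B2 and B3, $\|e_{ij}(s)-e_{ij}(t)\|_q\le Cq^\kappa|s-t|^\beta$. Dyadic chaining bounds the $L^q$-norm of the modulus of continuity at distance $u$ by $Cq^\kappa u^{\beta/2}$ when $q\ge2/\beta$. Hence
\begin{equation}\label{modulus}
n^3\sup_{|s-t|\le n^{-6/\beta}}|e_{ij}(s)-e_{ij}(t)|\quad\text{is tame.}
\end{equation}
The same holds for continuous Gaussian processes with covariance $\gamma_w$.

Choose an $n^{-6/\beta}$-dense set $\calT_n\subset\calT$ with at most $n^C$ points. Factor the correlation matrix on $\calT_n$ as $\mathbf A\mathbf A^T$, where $\mathbf A$ has full column rank $r$ and rows $a_t^T$. Let $X_{ij}$ be the image of $(e_{ij}(t))_{t\in\calT_n}$ under the left inverse $(\mathbf A^T\mathbf A)^{-1}\mathbf A^T$. Then $X_{ij}$ has covariance $I$, and $e_{ij}(t)=\ip{a_t}{X_{ij}}$ almost surely. If $a_t=\pm a_{t'}$, the two points give the same statistics, and we keep only one. By B2, $\ip v{X_{ij}}$ is tame for every unit vector $v$, and therefore $\|X_{ij}\|$ is tame. We are now in the setting of Section \ref{sec:setting}.

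Lemma \ref{lem:main}, with $\Sigma=I$ and $h=0$, gives $|P(S_n\le y)-\Psi(y)|\lesssim\epsilon_n$ for $0<y\le L$. Since $1-\Psi(L)$ is negligible, monotonicity extends this to all $y$.

Put $S=\{(k-1)F_{\max}\}^{1/2}$. Outside a negligible event we have $\hat s(t)\ge1/2$ and $|W(t)|\lesssim1$ on $\calT_n$, and then (\ref{modulus}) gives $|S-S_n|\le1/n$. Next, $(k-1)R_0$ has the law of $\sup_t|Q\mathbf w(t)|^2$, where $\mathbf w$ consists of $k$ independent copies of $w_1$. Applying the same left inverse to these copies produces $Z$. By (\ref{net}) and (\ref{modulus}), $|\sup_t|Q\mathbf w(t)|-g(Z)|\le1/n$ outside a negligible event. By Lemma \ref{lem:layer}, shifts of size $2/n$ change $\Psi$ by $\tO(1/n)$. This proves the theorem for large $n$, and enlarging $C$ covers the remaining $n$. \qed

\subsection{Proof of Theorem \ref{thm:level}}

Keep the notation of the last proof. Choose $y<y_1\le L$ with $\Psi(y)=1-\alpha$ and $\Psi(y_1)=1-\alpha/2$. Since $\Psi(y)\le Cy^2$, the number $y$ is bounded away from zero. By Pr\'ekopa's theorem $\Psi$ is log-concave, so
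\[
\frac{\Psi'(y)}{\Psi(y)}\ge\frac1{y_1-y}\log\frac{1-\alpha/2}{1-\alpha}.
\]
Together with (\ref{key}), this shows that $y\Psi'(y)$ and its reciprocal are both $\tO(1)$. Define
\[
h(x)=-\calM_y(xx^T-I)/\{y\Psi'(y)\}.
\]
The variables $h(X_{ij})$ are centered and tame.

Given the data, the bootstrap vectors are i.i.d.\ and uniform on the residuals $X_{ij}-\bar X_{i\cdot}$. They have mean zero and covariance
\[
\widehat\Sigma=n^{-1}\sum_{i,j}X_{ij}X_{ij}^T-\sum_i(n_i/n)\bar X_{i\cdot}\bar X_{i\cdot}^T .
\]
By (\ref{tame}) and (\ref{modulus}), there is an event with negligible complement on which
\begin{gather*}
\max_{i,j}\|X_{ij}-\bar X_{i\cdot}\|\lesssim1,\qquad\|\widehat\Sigma-I\|+|\bar h|\lesssim n^{-1/2},\\
\calM_y(\widehat\Sigma-I)=-y\Psi'(y)\bar h+\tO(1/n),
\end{gather*}
and on which every residual function varies by $\tO(n^{-3})$ over distances $n^{-6/\beta}$.

On this event the bootstrap law $P^*$ satisfies (\ref{setting}) with nonrandom constants. Apply Lemma \ref{lem:main} under $P^*$, using the constant function $\bar h+u$ in place of $h$. Uniformly in $|u|\le n^{-1/2}$,
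\[
P^*\{S_n^*\le y(1+\bar h+u)\}=1-\alpha+y\Psi'(y)u+\tO(\epsilon_n).
\]
As before, $|S^*-S_n^*|\le1/n$ outside an event of negligible $P^*$-probability. Take $u=\pm u_n$, where $u_n=CL^C\epsilon_n$ with $C$ large. This is allowed because $k\ge3$ gives $u_n=o(n^{-1/2})$. It follows that $\{(k-1)C_\alpha^*\}^{1/2}$ lies between the numbers $y(1+\bar h\pm2u_n)$.

So, outside a negligible event, $\{F_{\max}<C_\alpha^*\}$ lies between the events $\{S_n\le y(1+\bar h\pm3u_n)\}$. Apply Lemma \ref{lem:main} once more, now under $P$, with $\Sigma=I$ and the functions $h\pm3u_n$. Both events have probability $1-\alpha+\tO(\epsilon_n)$. \qed

\subsection{Proof of Proposition \ref{prop:grid}}

In the two preceding proofs, replace $\calT$ by the grid and choose $\calT_n$ as an $n^{-6/\beta}$-dense subset of it. The bound on $|\calT_n|$ and (\ref{modulus}) do not depend on the grid. If $M\le n^\kappa$, take the whole grid as $\calT_n$. Then (\ref{modulus}), which was the only use of B3, is not needed. \qed

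\subsection{Proof of Proposition \ref{prop:limits}}

In each example all curves have the same law, and $S=\{(k-1)F_{\max}\}^{1/2}$.

(a) Let each curve be constant in $t$ and equal to a random sign. Then
\[
S=\Big|\sum_jy_{1j}-\sum_jy_{2j}\Big|\Big/(\sqrt n\,\hat s),\qquad\hat s^2=\Big(n-\sum_in_i\bar y_{i\cdot}^2\Big)\Big/(n-2).
\]
Outside a negligible event, $S$ is within $\tO(1/n)$ of $n^{-1/2}\mathbb Z$. So some interval of length $n^{-1/2}/2$ in $[1,2]$ has negligible probability for $S$. It has probability at least $cn^{-1/2}$ for the half-normal limit.

(b) Let each curve be constant and standard normal. Let $G$ be the distribution function of $R_0\sim\chi^2_{k-1}/(k-1)$. For fixed $x>0$,
\[
P(F_{\max}\le x)=\E\,G\{x\chi^2_{n-k}/(n-k)\}=G(x)+x^2G''(x)/n+o(1/n).
\]
Choose $x$ with $G''(x)\ne0$.

(c) Let the curves be copies of $\xi+(1-2t)\zeta$. Here $\xi$ is uniform on $[-\sqrt3,\sqrt3]$, and $\zeta$ is independent of $\xi$, with $P(\zeta=1)=P(\zeta=-1)=p/2$ and $P(\zeta=0)=1-p$. Take $p=a/n$ for a constant $0<a<1$. The stated regularity properties are immediate.

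Let $m$ count the nonzero $\zeta$'s, so that $\E m=a$. Let $S^0$ and $\hat s^0$ be computed from the $\xi$'s alone; they are independent of $m$. The $\zeta$'s change $|QW(t)|$ and $\hat s(t)$ by at most $Cm/\sqrt n$, uniformly in $t$. So $S\le1$ whenever $\hat s^0\ge1/2$ and $S^0\le1-C'm/\sqrt n$, for a suitable $C'$. Let $\chi$ have the chi distribution with $k-1$ degrees of freedom. Theorem \ref{thm:null}, applied to $S^0$, gives
\[
P(S\le1)\ge P(\chi\le1)-Can^{-1/2}-o(n^{-1/2}).
\]
For the limit, consider only $t=0$ and $t=1$. With $Z,Z'\in\RR^{k-1}$, this shows that $\{(k-1)R_0\}^{1/2}$ is stochastically at least
\[
\max_\pm|Z\pm\sqrt pZ'|/\sqrt{1+p}\ \ge\ (|Z|+\sqrt p\,|Z_0|)/\sqrt{1+p},
\]
where $Z_0=\ip{Z}{Z'}/|Z|$ is standard normal and independent of $Z$. Hence $P\{(k-1)R_0\le1\}\le P(\chi\le1)-c'\sqrt{a/n}$ for large $n$. The constants $C$ and $c'>0$ do not depend on $a$. Choose $a$ so small that $Ca<c'\sqrt a$.

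(d) Let the curves be copies of
\[
v(t)=\xi+\xi'\big(|t-U|+e^{-1/U'}\big)^{-1/5},
\]
where $\xi,\xi'$ are random signs, $U,U'$ are uniform on $(0,1)$, and all four are independent. The paths are continuous, $\gamma(t,t)\ge1$ and $\sup_t\E v(t)^4<\infty$. Also
\[
\E\{v(s)-v(t)\}^2\le\int_\RR\big(|s-u|^{-1/5}-|t-u|^{-1/5}\big)^2du=C|s-t|^{3/5}.
\]
These facts give B3 and the moment and H\"older requirements of Condition A of \cite{ZCTW}.

With probability tending to one, the $n$ values of $U$ are at least $n^{-3}$ apart and some subject has $U'\le n^{-1/2}$. At that subject's point $t=U$, its curve has absolute value at least $e^{\sqrt n/5}-1$, while all the others have absolute value at most $n^{3/5}+1$. In a balanced design with exactly one nonzero observation, the $F$-statistic equals $1$. By scale invariance, $F_n(t)=1+o(1)$ at this point, and so $P(F_{\max}\le1/2)\to0$. On the other hand $P(R_0\le1/2)>0$, because a centered Gaussian measure on $C[0,1]$ gives positive mass to every ball around the origin. \qed

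\end{document}
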